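# A quantile approximation algorithm for the LMS hyperplane with exponent $O(d/\log d)$ on random designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The least median-of-squares (LMS) estimator fits a hyperplane to $n$ points in $\mathbb R^d$ by finding the narrowest strip that encloses half of them or, more generally, a fraction $q$. A quantile approximation may give up $\varepsilon n$ of these points. Previous algorithms whose running time is polynomial in $1/\varepsilon$ have an exponent at least proportional to $d$, as do the $q^{-d}$ trials of random sampling.

We show that the exponent can be made sublinear when the inliers have a random design. The explanatory variables are drawn from a density bounded by $\kappa$, after which an adversary chooses all the responses and replaces any number of points. Let $N=2^{O(d^2)}(\kappa/\varepsilon)^{O(d/\log d)}$ and $n\ge N$. In $L^3N$ operations, our randomized algorithm finds a strip that encloses $(q-\varepsilon)n$ points. This strip is at most $2^{-L}$ taller than the narrowest strip enclosing $qn$ of the unreplaced points in a known bounding box. If no point is replaced and the design and responses are confined to the box, then $(2^d\kappa/\varepsilon)^{O(K)}$ points suffice for the exponent $O(d/\log K)$, where $2\le K\le d$. We also prove that the exponent $d/\log d$ is optimal up to a constant factor, assuming that learning with errors requires exponential time.

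*Keywords:* Least median-of-squares regression; Robust estimation; Approximation algorithms; Randomized algorithms; Learning with errors

## 1. Introduction

A regression estimator is robust if it can recover a linear relation from data of which a large part is unrelated to that relation. The least median-of-squares (LMS) estimator of Rousseeuw (1984) is a standard example. The main obstacle to its use is that the cost of computing it, even approximately, grows very quickly with the dimension.

Let $d\ge2$ and $p=d-1$, and consider $n$ data points $(x_i,y_i)\in\mathbb R^p\times\mathbb R$. For an affine function $f(x)=\theta\cdot x+\theta_0$ and $w\ge 0$, the *strip* $S(f,w)$ is the set of points satisfying $|y-f(x)|\le w$. Its *height* is $2w$. Given a quantile $0<q\le1$, the problem is to find a strip of minimum height that contains at least $qn$ data points. The case $q=1/2$ is LMS. Small values of $q$ arise in computer vision, where most points may be outliers.

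### 1.1. Exact algorithms

The planar problem can be solved in $O(n^2)$ time (Edelsbrunner and Souvaine, 1990), and the general problem in about $n^d$ time (Bernholt, 2005; Erickson et al., 2006). Erickson et al. also showed that LMS is as hard as testing a point set for affine degeneracy. No $n^{o(d)}$ algorithm is known for that problem.

### 1.2. Approximation algorithms

Known algorithms that approximate only the height save about one factor of $n$ (Olson, 1997; Erickson et al., 2006). Much more is gained by a *quantile approximation*, which is no taller than the optimal strip but need contain only $(q-\varepsilon)n$ points. Mount et al. (2007) gave a practical planar algorithm, based on a decomposition of the space of slopes, with expected running time $O((\varepsilon^{-2}+\log n)n\log n)$. (Our $\varepsilon$ is their $q\varepsilon_q$.) They asked whether such an approach extends to higher dimensions.

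In higher dimensions the critical quantity is the exponent of $1/\varepsilon$. The algorithm of Mount et al. (2000) takes $O(n\log n+\varepsilon^{-O(d)})$ time. Solving the problem exactly on a random sample takes about $\varepsilon^{-2d}$ time. For the related problem of maximum halfspace discrepancy, Matheny and Phillips (2021) obtained $O(n+\varepsilon^{-d}\log^4(1/\varepsilon))$.

The same exponent governs RANSAC (Fischler and Bolles, 1981) and PROGRESS (Rousseeuw and Leroy, 1987), which draw about $q^{-d}$ subsets of $d$ points before finding one free of outliers. Localized sampling helps in practice (Barath et al., 2019). List-decodable regression algorithms for Gaussian and similar designs take $d^{\mathrm{poly}(1/q)}$ time (Karmalkar et al., 2019; Raghavendra and Yau, 2020), which is not polynomial in $1/q$. We know of no earlier algorithm for our problem with exponent $o(d)$, even when the $x_i$ are uniform in a cube.

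Some assumption is needed. Taking $\varepsilon<1/n$ gives the exact problem, and repeating every point then makes the input as large as we please. An exponent $o(d)$ on all inputs would therefore give an $n^{o(d)}$ test for affine degeneracy.

### 1.3. Summary of results

We use the following *random design model*. Points $X_1,\dots,X_n\in\mathbb R^p$ are drawn independently from an unknown density bounded by a known $\kappa\ge1$. An adversary sees them and then chooses the data $(x_i,y_i)$ arbitrarily. The $i$th data point is *regular* if $x_i=X_i$ and $(x_i,y_i)$ lies in the box $[0,1)^p\times[-1,1]$. The algorithm is not told which points are regular. There is no model for the errors, and there may be any number of leverage points.

Assume that at least $qn$ points are regular, and let $H_q$ be the minimum height of a strip containing at least $qn$ regular points. An *$(\varepsilon,L)$-approximation* is a strip that contains at least $(q-\varepsilon)n$ data points and has height at most $H_q+2^{-L}$. When all points are regular, this is a quantile approximation up to $L$ bits of precision. We prove the following.

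- An $(\varepsilon,L)$-approximation can be computed in $L^3N$ operations, where $N=2^{O(d^2)}(\kappa/\varepsilon)^{O(d/\log d)}$, provided that $n\ge N$ (Theorem 1). For fixed $d$ and $\kappa$, taking $\varepsilon$ proportional to $q$ replaces the $q^{-d}$ of random sampling by $q^{-O(d/\log d)}$.
- If the design is supported on the cube and all points are regular, then for $2\le K\le d$ the exponent $O(d/\log K)$ is attained from only $(2^d\kappa/\varepsilon)^{O(K)}$ points (Theorem 2).
- If learning with errors (LWE) requires exponential time, then no bound of the form $2^{\mathrm{poly}(d)}\varepsilon^{-o(d/\log d)}$ is possible, even for $q=1/2$ and a uniform design (Theorem 3).

The algorithms are Monte Carlo. The constant in the exponent is large, so they improve on earlier bounds only for large $d$.

Our starting point is the block elimination method of Blum et al. (2003) for noisy parities. Feldman et al. (2009) and Kalai et al. (2008) extended parity learning to adversarial labels. A recent preprint (arXiv:2612.42369) draws on these ideas for learning compositions of halfspaces.

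To obtain an actual hyperplane in the presence of arbitrary outliers, we add three ingredients:

1. A filter that removes the outliers that could mislead the elimination. It follows the principle of deleting more bad points than good ones (Diakonikolas et al., 2019).
2. A slope decomposition guided by large Fourier coefficients.
3. A search across scales.

Theorem 2 uses the sample amplification of Lyubashevsky (2005). Theorem 3 uses the exchange of dimension for modulus of Brakerski et al. (2013), and is in the spirit of Bruna et al. (2021) and Tiegel (2023).

Section 2 introduces the basic tools. Section 3 shows how to find large Fourier coefficients, and Section 4 turns them into a strip. Section 5 gives the running time analysis, and Section 6 the lower bound.

## 2. Computational methods

### 2.1. Notation and parameters

Throughout, $0<\varepsilon\le1/2$, $U=\kappa/\varepsilon$, and $\mathbf e(z)=\exp(2\pi\mathrm iz)$. Logarithms are to base 2, and constants in $O$-notation are absolute. For affine $f$, let $\|f\|$ be the largest absolute value of its $d$ coefficients. A *slab* is a set $\{x\in[0,1)^p:|f(x)|\le r\}$. Running times count arithmetic operations; precision is discussed in Section 5.

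We construct a $(6\varepsilon,L)$-approximation and rescale $\varepsilon$ at the end. Set
$$A=\frac{96d\kappa}{\varepsilon^2},\quad V=2dA,\quad T=6V,\quad J=\Big\lceil\frac{10T}{\varepsilon}\Big\rceil,\quad \sigma=\frac{\varepsilon}{20(2J+1)},\quad \tau=\frac{\sigma\exp(-2\pi p)}{4}.$$
Let $M$ be the least power of two that is at least $2\pi pJ/\tau$. Each of $A,V,T,J,1/\sigma,1/\tau,M$ is at most $2^{O(d)}U^{O(1)}$.

### 2.2. Keys and block elimination

The *key* of $x\in[0,1)^p$ is $u=\lfloor Mx\rfloor$, regarded as an element of the group $G=\mathbb Z_M^p$. Divide the coordinates into $b$ nearly equal *blocks*, so that $G=G_1\times\dots\times G_b$ with $|G_j|\le B=M^{\lceil p/b\rceil}$. Except in Theorem 2 we take
$$b=\max(1,\lfloor\tfrac12\log d\rfloor),\qquad \beta=\tau^{2^{b-1}},\qquad \Lambda=2\kappa/\varepsilon.$$

Let $W$ be a collection of at most $m$ items with keys $u_i\in G$. Given complex weights with $|\varphi_i|\le1$, the *coefficient* at $\xi\in G$ is
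$$C(\xi)=\frac1m\sum_{i\in W}\varphi_i\,\mathbf e(-\xi\cdot u_i/M).$$
A *spectrum oracle* for $W$ is a randomized procedure that is given the weights and $\delta>0$. It returns a list that, with probability at least $1-\delta$, includes every $\xi$ with $|C(\xi)|\ge\tau$.

Examining all $M^p$ frequencies would cost an exponent proportional to $d$. The procedure of Fig. 1 lets us examine one block at a time. It works on copies of the keys and weights, and its random choices do not depend on the weights.

> **round$(j)$:**
>
> (1) For each block $l\ne j$, in increasing order:
>
> &emsp;(a) Group the items by the current value of block $l$ of their keys.
>
> &emsp;(b) In each group choose a pivot uniformly at random. Let $u$ and $\varphi$ be its key and weight. For every item of the group, including the pivot, replace $(u_i,\varphi_i)$ by $(u_i-u,\ \varphi_i\overline\varphi)$.
>
> (2) All keys now vanish outside block $j$. Group the items into *buckets* by block $j$. A bucket is *crowded* if it has more than $\Lambda m/|G_j|$ items.

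*Fig. 1. One round of elimination with target block $j$.*

The pivots chosen for block $l$ form a table $t_l:G_l\to G$, which we set to zero on unused values. Given any target $j$ and any such tables, an arbitrary key can be reduced by subtracting, for each $l\ne j$ in turn, the entry of $t_l$ indexed by its current block $l$. For $E\subseteq G_j$, the set of $x\in[0,1)^p$ whose reduced key has its block $j$ in $E$ is called a *key region*.

Block $j$ is never used as an index. Hence, when the other blocks are fixed, the reduction merely translates block $j$. It follows that the key region has volume exactly $|E|/|G_j|$. There are at most $b|G|^{bB}2^B$ key regions.

### 2.3. Random sampling

We use the following standard fact (Li et al., 2001). For a family of VC-dimension $v$, a sample of $O(v/\gamma^2)$ independent points estimates the probabilities of all its members to within $\gamma$, with probability at least $0.9999$.

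**Lemma 1.** *Let $m=\lceil c\,bBp\log M/(\varepsilon\beta)^2\rceil$ for a sufficiently large constant $c$, and let $n\ge m$. Draw $m$ data points uniformly with replacement. With probability at least $0.999$ the following hold.*

*(S1) For every strip, the fraction of the sample that lies in it, and the fraction that is regular and lies in it, are within $\varepsilon$ of the corresponding fractions of the data.*

*(S2) For every slab $\Omega$, at most $(\kappa\operatorname{vol}\Omega+\varepsilon^2/16)m$ regular sample points have $x_i\in\Omega$.*

*(S3) For every key region $\Omega$, at most $(\kappa\operatorname{vol}\Omega+\varepsilon\beta/8)m$ regular sample points have $x_i\in\Omega$.*

**Proof.** Strips and slabs have VC-dimension $O(d)$. By the count above, key regions have VC-dimension $O(bBp\log M)$. Put $\gamma=\varepsilon\beta/16\le\varepsilon^2/32$.

First apply the fact to $X_1,\dots,X_n$. Every slab or key region $\Omega$ contains at most $(\kappa\operatorname{vol}\Omega+\gamma)n$ of them. This bounds the number of regular points over $\Omega$, whatever the adversary does. Now fix the data and apply the fact to the sample, which adds an error of at most $\gamma$ to each fraction. □

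From now on we assume (S1)–(S3). Initially, $W$ consists of the sample points that lie in the box $[0,1)^p\times[-1,1]$.

## 3. A randomized algorithm for the spectrum

Elimination weakens a large coefficient but cannot destroy it, whatever the keys may be. The danger is that outliers create too many other large coefficients. We show that this can happen only through crowded buckets, and that these consist mostly of points that are not regular.

**Lemma 2.** *Fix $\xi$, and let $C$ and $C'$ be its coefficient before and after a round. Then $\mathrm E|C'|\ge|C|^{2^{b-1}}$.*

**Proof.** Consider the elimination of one block, conditioned on the earlier choices. Put $c_i=\varphi_i\mathbf e(-\xi\cdot u_i/M)$. Each $c_i$ is multiplied by the conjugate of the value at its pivot. If group $g$ has $n_g$ items whose values sum to $s_g$, the new coefficient has expectation
$$\frac1m\sum_g\frac{|s_g|^2}{n_g}\ \ge\ \frac{|\sum_g s_g|^2}{m\sum_g n_g}\ \ge\ |C_{\rm old}|^2,$$
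by the Cauchy–Schwarz inequality and $\sum_g n_g\le m$. Hence $\mathrm E|C_{\rm new}|\ge\mathrm E|C_{\rm old}|^2\ge(\mathrm E|C_{\rm old}|)^2$. There are $b-1$ such steps. □

Call $W$ *balanced* if, for every $j$, the expected number of items that round$(j)$ places in crowded buckets is at most $\beta m/2$. The next lemma holds for any values of $m$, $b$, $\Lambda$ and $\tau\le1$, with $\beta=\tau^{2^{b-1}}$.

**Lemma 3.** *A balanced collection has a spectrum oracle that performs $R=\lceil(4/\beta)\ln(b|G|/\delta)\rceil$ rounds for each target block, spends time polynomial in $m$, $B$ and $p$ on each round, and returns at most $(64\Lambda R/\beta^2)^b$ frequencies.*

**Proof.** After round$(j)$, let $a(v)$ be $1/m$ times the total weight in bucket $v\in G_j$ if that bucket is not crowded, and let $a(v)=0$ otherwise. For each $\eta\in G_j$ compute
$$\hat a(\eta)=\sum_v a(v)\,\mathbf e(-\eta\cdot v/M),$$
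and add $\eta$ to a list $\Xi_j$ if $|\hat a(\eta)|\ge\beta/8$. After all the rounds, return $\Xi_1\times\dots\times\Xi_b$.

We have $|a(v)|\le\Lambda/|G_j|$ and $\sum_v|a(v)|\le1$. Parseval's identity gives
$$\sum_\eta|\hat a(\eta)|^2=|G_j|\sum_v|a(v)|^2\le\Lambda .$$
So each round adds at most $64\Lambda/\beta^2$ entries.

Suppose that $|C(\xi)|\ge\tau$, and let $\xi_j$ be block $j$ of $\xi$. The reduced keys vanish outside block $j$, so $\hat a(\xi_j)$ is the new coefficient at $\xi$ with the crowded buckets omitted. By Lemma 2 and balance, $\mathrm E|\hat a(\xi_j)|\ge\beta/2$. Since $|\hat a(\xi_j)|\le1$, it is at least $\beta/4$ with probability at least $\beta/4$. Thus $\xi_j\notin\Xi_j$ with probability at most $\delta/(b|G|)$. A union bound over $j$ and $\xi$ completes the proof. □

The sample need not be balanced, so we first apply the procedure of Fig. 2.

> **filter$(W)$:**
>
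> (1) For each $j$, perform round$(j)$ independently $\lceil(4/\beta)\ln(5000/\beta)\rceil$ times.
>
> (2) If some round placed more than $\beta m/4$ items in crowded buckets, choose one such round, delete those items from $W$, and return to Step (1). Otherwise stop.

*Fig. 2. Removing crowded buckets.*

**Lemma 4.** *The filter executes Step (1) at most $5/\beta$ times and deletes at most $\varepsilon m$ regular points. With probability at least $0.999$, the final collection is balanced.*

**Proof.** Each deletion removes more than $\beta m/4$ items, so there are at most $4/\beta$ deletions.

Suppose that a deletion removes $z$ items. They occupy at most $z|G_j|/(\Lambda m)$ buckets, and hence lie over a key region of volume at most $z/(\Lambda m)$. By (S3), at most $\kappa z/\Lambda+\varepsilon\beta m/8$ of them are regular. The sum over all deletions is at most $\kappa m/\Lambda+\varepsilon m/2=\varepsilon m$.

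If the current collection is not balanced, then for some $j$ each round exceeds the threshold of Step (2) with probability at least $\beta/4$. The filter then stops with probability at most $\beta/5000$. Summing over the executions of Step (1) proves the last claim. □

From now on $W$ is the filtered collection. The next section uses only (S1), (S2), a spectrum oracle for $W$, and the fact that $W$ omits at most $\varepsilon m$ regular sample points. We assume there that all calls to the oracle succeed.

## 4. Slope decomposition in higher dimensions

We first solve the problem when the coefficients of the hyperplane are bounded and one unit of slack is allowed in the residuals. We then remove both restrictions by working at successively finer scales.

### 4.1. Local search

Given $W'\subseteq W$ and real numbers $z_i$, let $\#(g,h)$ be the number of $i\in W'$ with $|z_i-g(x_i)|\le h$.

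Let $D$ be the least positive integer with $(2\pi p)^{D+1}/(D+1)!\le\sigma/4$, so that $D=O(d+\log U)$. We use the following consequence of Renegar (1992). Given a rational polynomial of degree $D$ in $p$ variables, a point of the unit cube at which it is within $\eta$ of its maximum can be found in time $(pD)^{O(p)}$ times a polynomial in $\log(1/\eta)$ and the bit length of the coefficients.

**Lemma 5.** *Given $W'$, the $z_i$, and $h\ge0$, we can find an affine $g$ with $\|g\|\le2A$ and*
$$\#(g,h+1)\ \ge\ \max_{\|g'\|\le2A}\#(g',h)-\varepsilon m/4 .$$
*This takes at most $(2J+1)(D+1)^p$ calls to the oracle. If each call returns at most $s$ frequencies, the remaining time is $d^{O(d)}U^{O(1)}m(s+1)$.*

**Proof.** *Reducing the range.* Every admissible $g$ satisfies $|g|\le V$ on the cube. If $h>V$, replace $h$ by $V$ and each $z_i$ by
$$z_i'=\operatorname{sign}(z_i)\max(|z_i|-h+V,\,0).$$
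This changes neither $\#(g,h)$ nor $\#(g,h+1)$. Indeed, a point with $|z_i|\le h-V$ is counted both before and after. If $z_i>h-V$, only the upper side of the strip can exclude the point, and it moves by the same amount as $z_i$. The remaining case is symmetric.

So assume $h\le V$. Discard the points with $|z_i|>2V+1$, which are never counted. All residuals are now at most $3V+1$ in absolute value.

*Smoothing.* Let $\psi$ equal 1 on $[-h,h]$, vanish outside $[-h-1,h+1]$, and be linear in between. Make $\psi$ periodic with period $T$. Since $T\ge4V+2$, this does not affect its value at any residual. The function
$$F(g)=\frac1m\sum_{i\in W'}\psi(z_i-g(x_i))$$
satisfies $\#(g,h)\le mF(g)\le\#(g,h+1)$. It therefore suffices to maximize $F$ to within $\varepsilon/4$.

The Fourier coefficients of $\psi$ satisfy $|c_\nu|\le1$ and, for $\nu\neq0$, $|c_\nu|\le T/(\pi\nu)^2$. For $g(x)=\theta\cdot x+\theta_0$ we have
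$$F(g)=\sum_{\nu\in\mathbb Z}c_\nu\,\mathbf e(-\nu\theta_0/T)\,\Phi_\nu(\nu\theta/T),\qquad \Phi_\nu(\zeta)=\frac1m\sum_{i\in W'}\mathbf e(\nu z_i/T)\,\mathbf e(-\zeta\cdot x_i).\tag{1}$$
The terms with $|\nu|>J$ contribute at most $T/(4J)\le\varepsilon/40$. For the others, $\|\nu\theta/T\|_\infty\le J$.

*Locating the large terms.* For a multi-index $\alpha$, define $\Phi_{\nu,\alpha}$ like $\Phi_\nu$, with an extra factor $x_i^\alpha$ in the $i$th term. By Taylor's theorem, for $\|v\|_\infty\le1$,
$$\Big|\Phi_\nu(\zeta+v)-\sum_{|\alpha|\le D}\frac{(-2\pi\mathrm iv)^\alpha}{\alpha!}\Phi_{\nu,\alpha}(\zeta)\Big|\le\frac\sigma4 .\tag{2}$$
Suppose that $|\Phi_\nu(\zeta)|\ge\sigma$ and $\|\zeta\|_\infty\le J$, and let $\xi=\lfloor\zeta\rfloor$. Apply (2) at $\xi$. Since $\sum_\alpha(2\pi)^{|\alpha|}/\alpha!=\exp(2\pi p)$, some $\alpha$ with $|\alpha|\le D$ has $|\Phi_{\nu,\alpha}(\xi)|\ge2\tau$.

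Replacing $\mathbf e(-\xi\cdot x_i)$ by $\mathbf e(-\xi\cdot u_i/M)$ changes this value by at most $2\pi pJ/M\le\tau$. Hence the oracle reports $\xi\bmod M$ when it is given the weights $x_i^\alpha\mathbf e(\nu z_i/T)$ on $W'$ and zero elsewhere. As $M>2J$, the residue determines $\xi$.

We make this call for all $|\nu|\le J$ and $|\alpha|\le D$. For each $\nu$ we obtain a list of unit cubes $\xi+[0,1]^p$, and $|\Phi_\nu|<\sigma$ everywhere in $[-J,J]^p$ outside these cubes.

*Decomposing the slopes.* Start with the cube $[-2A,2A]^p$ of slope vectors. A cube $\Delta$ of side $\ell$ is split into $2^p$ equal subcubes if, for some $\nu$ with $T/\ell<|\nu|\le J$, the set $(\nu/T)\Delta$ meets a cube listed for $\nu$. Apply this rule recursively.

Cubes of side at most $T/J$ are never split, so there are $O(\log J)$ levels. In slope space, a listed cube that causes a split has side $T/|\nu|<\ell$. It thus causes at most $2^p$ splits on each level. The number of leaves is therefore at most $1+O(4^p\log J)$ times the total number of listed cubes.

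*Solving a leaf.* Let $\Delta$ be a leaf of side $\ell$. Drop from (1) all terms with $|\nu|>\min(J,T/\ell)$. Each dropped term with $|\nu|\le J$ has absolute value less than $\sigma$ throughout $\Delta$. In each remaining term, $\nu\theta/T$ ranges over a cube of side at most 1, and we replace $\Phi_\nu$ by its expansion (2) at a corner.

For fixed $\theta_0$, the real part of the result is a polynomial in $\theta$ of degree at most $D$. On $\Delta$ it differs from $F$ by at most $\varepsilon/40+(2J+1)\sigma=3\varepsilon/40$.

Let $\theta_0$ run through a grid of spacing $\varepsilon/20$ in $[-2A,2A]$. For each leaf and grid value, rescale the leaf to the unit cube, round the coefficients, and maximize the polynomial to within $\varepsilon/20$. Return the resulting $g$ with the largest value of $F$. Since $F$ is 1-Lipschitz in $\theta_0$, the total loss is at most $2(3\varepsilon/40)+\varepsilon/20+\varepsilon/20=\varepsilon/4$.

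Finally, $(\ln U)^a\le a!\,U$ for every positive integer $a$. Hence $(pD)^{O(p)}\le d^{O(d)}U^{O(1)}$, which gives the time bound. □

For an affine $f_0$ and $r>0$, a *search about $f_0$ with unit $r$* applies Lemma 5 to $z_i=(y_i-f_0(x_i))/r$ and returns $f=f_0+rg$.

### 4.2. Rich hyperplanes

Two affine functions that nearly agree at many regular points must have nearly the same coefficients.

**Lemma 6.** *If $|g(x_i)|\le r$ for at least $\varepsilon^2m/8$ regular sample points, then $\|g\|\le Ar/3$.*

**Proof.** By (S2), the slab $|g|\le r$ has volume at least $\varepsilon^2/(16\kappa)$. Its volume is also at most $2r/|\theta_j|$ for each nonzero slope $\theta_j$ of $g$. Thus $|\theta_j|\le32\kappa r/\varepsilon^2$. Since the slab is nonempty, $|\theta_0|\le r+32p\kappa r/\varepsilon^2\le Ar/3$. □

Call $f$ *$r$-rich* if $S(f,r)$ contains at least $\varepsilon m$ regular points of $W$. Let $\rho=2^{-L-2}$, and call the numbers $1,\frac12,\frac14,\dots,\rho$ *scales*. For each scale we build a list $\mathcal L_r$, starting from $\mathcal L_1=\{0\}$ and continuing as in Fig. 3.

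> **refine$(r)$:**
>
> (1) Let $\mathcal L_r\leftarrow\emptyset$ and $W'\leftarrow W$.
>
> (2) For each $f_0\in\mathcal L_{2r}$:
>
> &emsp;(a) Search $W'$ about $f_0$ with unit $r$ and $h=1$, obtaining $f$.
>
> &emsp;(b) If $S(f,2r)$ contains at least $\varepsilon m/4$ points of $W'$, remove them from $W'$, add $f$ to $\mathcal L_r$, and return to Step (2a).

*Fig. 3. Passing to the next scale.*

**Lemma 7.** *For every scale $r$, we have $|\mathcal L_r|\le4/\varepsilon$, and every $r$-rich $f$ satisfies $\|f-f'\|\le Ar$ for some $f'\in\mathcal L_r$. Each list is built with at most $8/\varepsilon$ searches.*

**Proof.** Each addition to a list removes at least $\varepsilon m/4$ points from $W'$. This bounds the list sizes and the number of searches.

If $f$ is 1-rich, then $|f(x_i)|\le2$ at $\varepsilon m$ regular points, so $\|f\|\le A$ by Lemma 6.

Now let $r<1$ and let $f$ be $r$-rich. It is also $2r$-rich, so by induction $\|f-f_0\|\le2Ar$ for some $f_0\in\mathcal L_{2r}$. The last search about $f_0$ found fewer than $\varepsilon m/4$ points. By Lemma 5, $S(f,r)$ then held fewer than $\varepsilon m/2$ points of $W'$. Hence at least $\varepsilon m/2$ of its regular points had been removed.

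Some $f'\in\mathcal L_r$ removed at least $\varepsilon^2m/8$ of them. At each of these points $|f(x_i)-f'(x_i)|\le3r$, and Lemma 6 gives $\|f-f'\|\le Ar$. □

### 4.3. Overall processing

It remains to eliminate the slack in Lemma 5. The idea is that slack matters only when many points lie near a side of the strip. That side is then rich, and so it is known to greater accuracy from a finer list. The complete algorithm appears in Fig. 4.

> **test$(w)$:**
>
> (1) For each scale $r\le2w$, each $f'\in\mathcal L_r$, and each $f_0\in\{f'-w,f',f'+w\}$, search $W$ about $f_0$ with unit $r/2$ and $h=2w/r-1$.
>
> (2) Succeed, and return $S(f,w)$, if for some result $f$ this strip contains at least $(q-5\varepsilon)m$ points of $W$.
>
> **approxStrip$(q,\varepsilon,L)$:**
>
> (1) If $q\le6\varepsilon$, return $S(0,0)$.
>
> (2) Draw the sample, apply the filter, and build the lists $\mathcal L_r$.
>
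> (3) Regard $w=0$ as a failure and $w=1$ as a success with strip $S(0,1)$. By binary search, find a multiple $w$ of $\rho$ such that the test succeeds at $w$ and fails at $w-\rho$. Return the strip found at $w$.

*Fig. 4. The approximation algorithm.*

Let $S(f^*,w^*)$ be a strip of height $H_q$ containing at least $qn$ regular points. Note that $w^*\le1$.

**Lemma 8.** *If $q>6\varepsilon$ and $w\ge w^*+\rho$, then test$(w)$ succeeds.*

**Proof.** By (S1) and Lemma 4, $S(f^*,w^*)$ contains at least $(q-2\varepsilon)m$ regular points of $W$. In particular, $f^*$ is 1-rich. Let $r$ be the smallest scale for which $\|f^*-f_0\|\le Ar$ for some $f'\in\mathcal L_r$ and $f_0\in\{f'-w,f',f'+w\}$. By Lemma 7 the scale 1 qualifies.

We claim that at least $(q-4\varepsilon)m$ points of $W$ satisfy $|y_i-f^*(x_i)|\le w-r/2$. If $r=\rho$, this holds because $w-r/2\ge w^*$. Otherwise, by Lemma 7 and the minimality of $r$, neither $f^*+w$ nor $f^*-w$ is $(r/2)$-rich. Moving both sides of $S(f^*,w)$ inward by $r/2$ therefore loses fewer than $2\varepsilon m$ regular points. This proves the claim, and shows in particular that $r\le2w$.

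The test thus searches about $f_0$ with unit $r/2$. The function $g'=(f^*-f_0)/(r/2)$ has $\|g'\|\le2A$ and $\#(g',h)\ge(q-4\varepsilon)m$. Since $(h+1)r/2=w$, Lemma 5 yields a strip $S(f,w)$ with at least $(q-5\varepsilon)m$ points of $W$. □

## 5. Analysis of the algorithm

We can now establish the main result.

**Theorem 1.** *There is a bound $N=2^{O(d^2)}(\kappa/\varepsilon)^{O(d/\log d)}$ with the following property. Consider $n\ge N$ points in the random design model, of which at least $qn$ are regular, and an integer $L\ge1$. With probability at least $0.99$, over the design and the random choices of the algorithm, an $(\varepsilon,L)$-approximation is computed in at most $L^3N$ operations.*

**Proof.** We show that approxStrip returns a $(6\varepsilon,L)$-approximation. This is trivial if $q\le6\varepsilon$. Otherwise the returned strip contains at least $(q-5\varepsilon)m$ sample points, and hence at least $(q-6\varepsilon)n$ data points by (S1). Since $w-\rho$ is a failure, Lemma 8 gives $w-\rho<w^*+\rho$. The height is therefore at most $2w^*+4\rho=H_q+2^{-L}$.

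The algorithm performs $O(L^2/\varepsilon)$ searches. Choose $1/\delta$ to be 1000 times the resulting bound on the number of oracle calls. Every call uses fresh random choices. By Lemmas 1, 3 and 4, the total failure probability is at most $0.003$.

For the running time, we have
$$B\le(2^dU)^{O(d/b)},\qquad 1/\beta\le(2^dU)^{O(2^b)},\qquad \ln(b|G|/\delta)=O(\log L+d^2+d\log U).$$
The sample size and the cost of the filter are polynomial in $B$, $1/\beta$ and $d$. An oracle call takes time, and returns a list of length, at most
$$(2^dU)^{O(d/b+b2^b)}(1+\log L)^b .$$
Our choice of $b$ makes both $d/b$ and $b2^b$ of order $O(d/\log d)$, and $(1+\log L)^b\le2^{O(d)}L$. Lemma 5 now bounds the total by $L^3\,2^{O(d^2)}U^{O(d/\log d)}$. Replacing $\varepsilon$ by $\varepsilon/6$ completes the proof. □

Exact real arithmetic is only a convenience. Every hyperplane involved has norm $O(A)$, so the coordinates may be truncated to $O(L+d+\log U)$ bits. This preserves the keys and changes residuals and slab volumes negligibly. The Fourier sums are needed only to within a small fraction of their thresholds. The bit complexity is thus of the same form, with $L^{O(1)}$ in place of $L^3$.

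The lists also recover the coefficients of every sufficiently well supported hyperplane.

**Corollary 1.** *In the random design model with $n\ge N$, given $0\le w\le1$, we can compute a list of $O(1/\varepsilon)$ affine functions within the time and probability bounds of Theorem 1. Every $f$ for which $S(f,w)$ contains $\varepsilon n$ regular points is within $O(d\kappa(w+2^{-L})/\varepsilon^2)$, in norm, of a member of the list.*

**Proof.** Build the lists with $\varepsilon/6$ in place of $\varepsilon$, and let $r$ be the smallest scale that is at least $w$. By (S1) and Lemma 4, every such $f$ is $r$-rich. Apply Lemma 7. □

When only the responses are adversarial, far fewer data points are needed.

**Theorem 2.** *Suppose that the design density is supported on $[0,1)^p$ and that all data points are regular. For every integer $2\le K\le d$, an $(\varepsilon,L)$-approximation can be computed with probability at least $0.99$ in $L^3\,2^{O(d^2)}(\kappa/\varepsilon)^{O(d/\log K)}$ operations, provided that $n\ge(2^d\kappa/\varepsilon)^{cK}$ for a suitable absolute constant $c$.*

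**Proof.** Keep the parameters of Section 2.1, and set
$$b=\max(1,\lfloor\tfrac12\log K\rfloor),\qquad t=\max(2,\lceil p/K\rceil).$$
Let $W$ be a sample whose size $m$ is a large constant times $M^{2K}p\log M$, and omit the filter. Properties (S1) and (S2) hold as in Lemma 1. It suffices to supply a spectrum oracle for $W$.

Let $\mu$ be the distribution of the key of $X_1$, and let $\mu_W$ be the empirical distribution of the keys in $W$. Since $\mu(u)\le\kappa/|G|$, Parseval's identity gives $\sum_\xi|\hat\mu(\xi)|^2\le\kappa$. Apply Hoeffding's inequality first to the design and then to the sample. With probability at least $0.999$, we have $|\hat\mu_W(\xi)-\hat\mu(\xi)|\le M^{-K}$ for all $\xi$. By Fourier inversion, the sum of $t$ independent keys from $W$ then takes any given value with probability at most
$$\frac1{|G|}\sum_\xi|\hat\mu_W(\xi)|^t\ \le\ \frac{2^t(\kappa+|G|M^{-Kt})}{|G|}\ \le\ \frac{2^{t+1}\kappa}{|G|}.\tag{3}$$

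To answer an oracle call, draw $m'$ independent $t$-tuples from $W$, where $m'$ is a large constant times
$$(B^2+\tau^{-2t})(bBp\log M+\log(1/\delta)).$$
Turn each tuple into an item by adding its keys and multiplying its weights. The coefficient of the new collection at $\xi$ has expectation $C(\xi)^t$. By Hoeffding's inequality and a union bound, the following both hold with probability at least $1-\delta/2$.

- Every coefficient is within $\tau^t/2$ of its expectation.
- Every key region defined by a single value of a block $j$, viewed as a set of keys, contains at most $(2^{t+1}\kappa+1)m'/|G_j|$ items. This uses (3).

With $\Lambda=2^{t+2}\kappa$, the second property implies that no bucket is ever crowded, so the new collection is balanced. Apply Lemma 3 to it with threshold $\tau^t/2$ and failure probability $\delta/2$. By the first property, the output includes every $\xi$ with $|C(\xi)|\ge\tau$.

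The analysis of Theorem 1 now applies with the exponent $O(d/b+tb2^b)$. Since $t\le3d/K$, this is $O(d/\log K)$. □

## 6. A conditional lower bound

An *LWE sample* in dimension $\lambda$, with modulus $Q=\lambda^3$ and secret $s\in\mathbb Z^\lambda$, is a pair $(a,z)$. Here $a$ is uniform in $\{0,\dots,Q-1\}^\lambda$ and $z=(a\cdot s+e)\bmod Q$, where $e$ is an independent integer error. We require only that $\|s\|_1\le Q/100$ and $|e|\le Q/100$.

**Hypothesis.** *For some $c_0>0$, no randomized algorithm running in $O(2^{c_0\lambda})$ time distinguishes independent LWE samples from uniform pairs, with success probability $0.6$, for all such secrets and error distributions.*

This follows from the usual assumption that LWE with Gaussian errors and a short secret is exponentially hard when the number of samples is unrestricted (see Regev, 2009; Applebaum et al., 2009). In this section running times count bit operations, and real inputs are read bit by bit.

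**Theorem 3.** *Assume the hypothesis. Let $c\ge1$ be a constant, let $\omega(d)=o(d/\log d)$, and put $N=2^{d^c}\varepsilon^{-\omega(d)}$. No randomized algorithm does the following for all $d$ and $\varepsilon$. Given $n\ge N$ independent points from a distribution on $[0,1)^p\times[-1,1]$ in which $x$ is uniform, it runs in $n^{O(1)}$ time. With probability $2/3$, it returns a strip that contains at least $(1/2-\varepsilon)n$ points and is at most $\varepsilon$ taller than the LMS strip.*

**Proof.** Suppose that such an algorithm exists. Let $\lambda$ be large, and put
$$p=\lceil\lambda^{1/(c+1)}\rceil,\quad \ell=\lceil\lambda/p\rceil,\quad Y=4Q^\ell,\quad Z=2Y+1,\quad\varepsilon=\frac1{10Z}.$$
Pad $s$ with zeros and $a$ with uniform entries, and index both by pairs $(j,l)$ with $1\le j\le p$ and $0\le l<\ell$. Convert each pair $(a,z)$ into the point
$$x^{(j)}=\sum_{l=0}^{\ell-1}a_{j,l}Q^{-l-1}+v_jQ^{-\ell},\qquad y=k+\frac{z+v_0}{Q}.$$
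Here $v_0,\dots,v_p$ are uniform in $[0,1)$ and $k$ is a uniform integer in $[-Y,Y]$, all independent. Then $x=(x^{(1)},\dots,x^{(p)})$ is uniform in the cube.

We give the algorithm the points $(x,y/Z)$, but measure heights in the units of $y$. Its allowed excess in height is then $0.1$. If $n$ exceeds a large constant times $dZ^2$, then with probability at least $0.9999$ the fraction of points in every strip is within $0.1/Z$ of that strip's probability.

Suppose first that the pairs are LWE samples. Let $\theta_j=\sum_l s_{j,l}Q^l$. Modulo 1, the number $Q^lx^{(j)}$ is within $1/Q$ of $a_{j,l}/Q$. Hence
$$y-\theta\cdot x=k+k_0+\eta,\qquad |\eta|\le(\|s\|_1+|e|+1)/Q\le0.03,$$
where the integer $k_0$ does not depend on $k$. Since $|\theta\cdot x|\le Q^\ell/100$, we have $|k_0|\le Y/2$.

Thus $|k+k_0|\le Y/2$ for exactly $Y+1$ of the $Z$ values of $k$. So a strip of height $Y+0.06$ has probability at least $1/2+0.5/Z$, and it contains half of the points. The algorithm must return a height of at most $Y+0.16$.

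Suppose instead that the pairs are uniform. Then $y$ is uniform on an interval of length $Z$, independently of $x$. A strip of height at most $Y+0.16$ has probability at most $1/2-0.34/Z$, and so contains fewer than $(1/2-\varepsilon)n$ points. The algorithm must return a greater height.

The returned height therefore distinguishes the two cases with probability more than $0.6$. Since $\log\lambda=O_c(\log d)$, we have
$$\log N=d^c+\omega(d)\cdot O\!\left(\frac{\lambda\log\lambda}{d}\right)=o(\lambda),$$
and also $\log(dZ^2)=o(\lambda)$. We may thus take $n=\lceil2^{c_1\lambda}\rceil$ for an arbitrarily small constant $c_1>0$, contradicting the hypothesis. □

Theorem 1, with $\kappa=1$ and $L=\lceil\log(1/\varepsilon)\rceil$, solves this problem with $\omega(d)=O(d/\log d)$. Under the hypothesis, the optimal exponent is therefore $\Theta(d/\log d)$.

## 7. Concluding remarks

We have shown that, for sufficiently large data sets with a random design of bounded density, the exponent of quantile approximation for LMS is $O(d/\log d)$. This remains true in the presence of arbitrary leverage points, provided that the result is compared with the best strip for the regular points. If LWE is exponentially hard, the exponent cannot be lowered by more than a constant factor while the dependence on $d$ alone stays within $2^{\mathrm{poly}(d)}$.

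We have not implemented the algorithm, and it would be useful to know the smallest dimension in which elimination can outperform random sampling. Two other questions remain. The first is whether the smaller data sets of Theorem 2 suffice when there are leverage points. The second is whether the bounding cube can be replaced by an unknown affine image of a cube, which would better reflect the affine equivariance of the estimator.
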